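# A CONVERSE TO THE EQUIPARTITION OF TIME IN ASYNCHRONOUS STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the update schedules under which asynchronous stochastic approximation converges for every exponentially stable mean field. It is necessary and sufficient that the components share the rescaled time equally on average, with disturbances of duration $o(\log n)$ near iteration $n$ disregarded. A companion criterion is given for dissipative fields. For regularly varying stepsizes, it follows that convergence holds under all stationary ergodic schedules exactly when the stepsize is $O(\log n/n)$.

**Key words.** asynchronous algorithms, stochastic approximation, local clocks, equipartition of time, canonical systems, Phragmén–Lindelöf principle

**AMS subject classifications.** 62L20, 93E15, 34D08

## 1. Introduction.

Asynchronous stochastic approximation underlies much of reinforcement learning and many models of learning in games. Each component is updated at its own moments, with a stepsize read off its own counter, and one would like the result to converge whenever the synchronous scheme does. Borkar [6] showed that the iterates follow an ODE in which each component of the mean field is weighted by its current share of the rescaled time. He singled out the situation where the shares become equal, calling it the asymptotic equipartition of time. This property, secured by the supplementary hypothesis of [7], supports the later stability and convergence theory, from Borkar and Meyn [8] to Yu, Wan, and Sutton [15]. Results that do without it require the field to be stable under a whole range of weights [6, Theorem 3.1], [12]. Particular schedules that destabilize particular stable systems appear in [1, 14].

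We ask how much of equipartition is needed. *Given one schedule and one family of stepsizes, when do they work for every stable system?* Necessary and sufficient conditions are known for additive noise [13], but this question does not seem to have been raised. Examples with constant unequal shares do not settle it. The shares may oscillate about the correct values with bounded accumulated error, or depart from them only rarely and without any pattern. Our answers are as follows.

1. The algorithm converges for all exponentially stable Lipschitz fields if and only if its departures from equipartition are negligible in the sense of (1.3) below (Theorem 3.1). Sufficiency allows unbounded delays and does not presuppose bounded iterates. Every schedule that fails the criterion makes a stable linear system diverge, with only two components coupled.

2. For dissipative fields the shares need not be equal, but they must be locally constant on average. This is again an exact criterion when the stepsizes are $O(1/n)$ and the shares stay away from zero. If it fails, a damped rotation diverges (Theorem 3.2).

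3. A common regularly varying stepsize works for all stationary ergodic schedules if and only if it is $O(\log n/n)$. Equipartition itself holds for all such schedules only if it is $O(1/n)$ (Theorem 3.3). Between the two thresholds, the algorithm converges even for schedules that violate the asynchrony conditions of [7, 15].

The necessity proofs use ideas from spectral theory. For a planar rotation, the ODE of [6] is a canonical system with a diagonal Hamiltonian of trace one, that is, a Krein string. Our converse statements are related to the theorems of Borg [5] and Kotani [11], by which the absence of instability forces a periodic or stationary potential to be constant. Bounding growth rates from below by subharmonicity goes back to Herman [10]; see also Craig and Simon [9]. Lemma 3.4 is modeled on the Krein–de Branges formula for exponential type. The criterion in item 2 resembles an averaged form of the Szegő condition of Bessonov and Denisov [3], where that formula is also recalled. None of these theorems is used in the proofs.

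We finish this section by specifying the algorithm and the criterion. Section 2 contains the assumptions and some auxiliary facts, section 3 the main results, and section 4 some questions left open.

Let $I=\{1,\dots,d\}$, $d\ge2$. A *schedule* is a random sequence $\{Y_n,\ n\ge1\}$ of nonempty subsets of $I$. Given stepsizes $a(n,i)\in(0,1)$, put

$$\nu(n,i)=\sum_{m=1}^n 1\{i\in Y_m\},\qquad \gamma_i(n)=a(\nu(n,i),i)\,1\{i\in Y_n\}.$$

The algorithm, with $X(1)$ prescribed, is

$$X_i(n+1)=X_i(n)+\gamma_i(n)\big[f_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big)+W_i(n)\big]. \tag{1.1}$$

Here $f:R^d\to R^d$ is the mean field, $W(n)$ is noise, and $\tau_{ij}(n)\in\{0,\dots,n-1\}$ are delays.

Write $\Gamma(n)=\mathrm{diag}(\gamma_1(n),\dots,\gamma_d(n))$ and $\gamma(n)=\sum_i\gamma_i(n)$. The rescaled time is given by $t_1=0$, $t_{n+1}=t_n+\gamma(n)$. The matrix of shares is

$$M(t)=\mathrm{diag}(\mu_1(t),\dots,\mu_d(t))=\Gamma(n)/\gamma(n),\qquad t_n\le t<t_{n+1}.$$

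For integers $k\ge0$, let $N_k=\max\{n: t_n\le k\}$ and

$$\Delta_k=\max_{0\le s\le1}\Big\|\int_k^{k+s}\big(M(t)-d^{-1}\mathrm{Id}\big)\,dt\Big\|\in[0,1]. \tag{1.2}$$

Norms are Euclidean norms or the associated operator norms. Asymptotic equipartition of time is the statement $\Delta_k\to0$.

Call a bounded nonnegative sequence $\{g_k\}$ *negligible* if

$$\lim_{k\to\infty}\ \max_{0\le j<k}\ \frac{g_j+\cdots+g_{k-1}}{k-j+\log N_j}=0. \tag{1.3}$$

Our criterion is that $\{\Delta_k\}$ be negligible. For the stepsizes $1/n$, $\log n/n$, and $n^{-\alpha}$ with $1/2<\alpha<1$, the allowance $\log N_j$ has order $j$, $\sqrt j$, and $\log j$, respectively.

## 2. Preliminaries.

Assumptions (A1)–(A4) below hold throughout. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the sample path, but not on the running indices.

(A1) For each $i$, $\sum_n a(n,i)=\infty$. There are $p,\kappa>0$ such that $n^{-p}\le a(n,i)\le n^{-1/2-\kappa}$ for all large $n$.

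(A2) For each $i$, $\liminf_n\nu(n,i)/n>0$ almost surely (a.s.).

Both follow from the corresponding assumptions of [6]. We discard the null set on which (A2) fails. Then $t_n\to\infty$, $N_k\to\infty$, and

$$\gamma(n)\le Cn^{-1/2-\kappa},\qquad \sum_n\gamma(n)^2<\infty. \tag{2.1}$$

**LEMMA 2.1.** (a) *A bounded nonnegative sequence $\{g_k\}$ is negligible if and only if for each $\eta>0$ there is $C_\eta<\infty$ with*

$$g_j+\cdots+g_{k-1}\le\eta(k-j+\log N_j)+C_\eta\qquad\text{for all } j<k. \tag{2.2}$$

*In particular, sequences tending to zero are negligible.*

(b) *If $a(n,i)=O(1/n)$ for all $i$, negligibility is equivalent to $k^{-1}\sum_{l<k}g_l\to0$.*

*Proof.* Part (a) holds because $\min_{j<k}(k-j+\log N_j)\to\infty$. In (b), one direction is the case $j=0$ of (1.3). For the other, $\gamma(n)\le C/n$ gives $j\le C(1+\log N_j)$, so every denominator in (1.3) is at least $k/C$. □

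Let $R_n=1+\max_{m\le n}\|X(m)\|$. Let $\{\mathcal F_n\}$ be a filtration for which $X(n)$ and $Y_n$ are $\mathcal F_n$-measurable, while $W(n)$ and $\tau_{ij}(n)$ are $\mathcal F_{n+1}$-measurable.

(A3) There are deterministic $K,b>0$ such that

$$E[W(n)\mid\mathcal F_n]=0,\qquad E[\|W(n)\|^2\mid\mathcal F_n]\le KR_n^2,\qquad E[\tau_{ij}(n)^b\mid\mathcal F_n]\le K.$$

(A4) The field $f$ is Lipschitz and has a zero $x^*$.

In the proofs we translate $x^*$ to the origin. Write (1.1) as

$$X(n+1)=X(n)+\Gamma(n)[f(X(n))+e(n)+W(n)],$$

where $e_i(n)$ is the difference between the delayed and the current value of $f_i$. Fix $0<\delta<\min(\kappa,b/2)$.

**LEMMA 2.2.** *Almost surely, for all large $m$ and all $m'\ge m$,*

$$\Big\|\sum_{n=m}^{m'}\Gamma(n)W(n)\Big\|\le Cm^{-\delta}R_{m'}, \tag{2.3}$$

$$\sum_{n=m}^{m'}\gamma(n)\|e(n)\|\le Cm^{-\delta}(1+t_{m'+1}-t_m)R_{m'}. \tag{2.4}$$

*Proof.* Let $\{\zeta(n)\}$ be martingale differences with bounded conditional variances. By (2.1), the terms of $\sum_n n^\delta\gamma_i(n)\zeta(n)$ have a.s. summable conditional variances, so the series converges a.s. Summation by parts gives

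$$\Big|\sum_{n=m}^{m'}\gamma_i(n)\zeta(n)\Big|\le Cm^{-\delta}. \tag{2.5}$$

Take $\zeta(n)=W_i(n)/R_n$ and sum by parts again, against the nondecreasing sequence $\{R_n\}$. This proves (2.3).

By (2.1) and (2.3), $\|X(n)-X(n-l)\|\le Cn^{-\delta}R_n$ for $0\le l\le\sqrt n$ and large $n$. Hence $\|e(n)\|\le C(n^{-\delta}+\chi(n))R_n$, where $\chi(n)$ is the indicator that some $\tau_{ij}(n)$ exceeds $\sqrt n$. By (A3), $E[\chi(n)\mid\mathcal F_n]\le Cn^{-b/2}$. Applying (2.5) to $\chi(n)-E[\chi(n)\mid\mathcal F_n]$ now yields (2.4). □

Two classes of fields will be studied.

*Case 1: Exponentially stable fields.* There are $K',\alpha>0$ such that all solutions of $\dot y=f(y)$ satisfy $\|y(t)-x^*\|\le K'e^{-\alpha t}\|y(0)-x^*\|$ for $t\ge0$. This includes $f(x)=Ax$ for every Hurwitz matrix $A$.

*Case 2: Dissipative fields.* There is $\alpha>0$ with $\langle f(x),x-x^*\rangle\le-\alpha\|x-x^*\|^2$ for all $x$. This subclass of Case 1 includes gradient play in strongly monotone games. Here the relevant quantities are

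$$\overline M_k=\int_k^{k+1}M(t)\,dt,\qquad \Theta_k=\max_{0\le s\le2}\Big\|\int_k^{k+s}\big(M(t)-\overline M_k\big)\,dt\Big\|.$$

Thus $\Theta_k$ measures how far the shares are from being locally constant. Adapting a term from [6], we call a sample path *thick* if $\overline M_k\ge\rho\,\mathrm{Id}$ for some $\rho>0$ and all large $k$.

The last preliminary is a Phragmén–Lindelöf principle for sequences. Write $\iota=\sqrt{-1}$.

**LEMMA 2.3.** *Let $Q_k$ be polynomials, $\lambda_k>0$, and $0\le\sigma_k\le C\lambda_k$. Suppose that for some real $\theta$,*

$$\log|Q_k(z)|\le\sigma_k|z|+C\lambda_k\quad\text{for all complex }z,\qquad \log|Q_k(\iota)|\ge\sigma_k+\theta\lambda_k.$$

*Then for each $\theta'<\theta$, the real $z$ with $\limsup_k\lambda_k^{-1}\log|Q_k(z)|>\theta'$ form a set of positive Lebesgue measure.*

*Proof.* Suppose this set is null. Pass to a subsequence along which $\sigma_k/\lambda_k\to\sigma_0$. Pick $\sigma\in(\sigma_0,\sigma_0+\theta-\theta')$ and drop finitely many terms so that $\sigma_k\le\sigma\lambda_k$. The functions

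$$v_k(z)=\lambda_k^{-1}\log|Q_k(z)|-\sigma\,\mathrm{Im}\,z$$

are subharmonic and uniformly bounded above on bounded sets. Let $v=\limsup_k v_k$. By Fatou's lemma, the value of $v$ at a point of a half disc or quarter disc is at most its boundary integral against harmonic measure. This measure is absolutely continuous with respect to arc length.

Take first the quarter disc of radius $L$ in either upper quadrant. We have $v\le\theta'$ almost everywhere on its real side, $v\le C$ on its imaginary side, and $v\le\sigma L+C$ on its arc. Seen from a fixed point, the arc has harmonic measure $O(L^{-2})$. Letting $L\to\infty$ gives $v\le\max(C,\theta')$ throughout the open upper half plane.

Now take upper half discs. On the arc, $v$ is bounded above independently of $L$, and the harmonic measure of the arc tends to zero. Thus $v(\iota)\le\theta'$. But $v(\iota)\ge\sigma_0+\theta-\sigma>\theta'$, a contradiction. □

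## 3. Convergence and divergence.

The first two lemmas serve the sufficiency proofs. They apply to any sample path satisfying Lemma 2.2. Let $x(\cdot)$ be the piecewise linear function with $x(t_n)=X(n)$, and let $R(t)=1+\sup_{s\le t}\|x(s)\|$. Fix an integer $H\ge1$.

**LEMMA 3.1.** *Let $\Lambda$ be a diagonal matrix with entries in $[0,1]$, and let $\dot y=\Lambda f(y)$, $y(0)=x(k)$. For large $k$, with $C$ independent of $\Lambda$,*

$$\max_{0\le s\le H}\|x(k+s)-y(s)\|\le C\|x(k)\|\max_{0\le s\le H}\Big\|\int_k^{k+s}(M(t)-\Lambda)\,dt\Big\|+CN_k^{-\delta}R(k+H).$$

*Proof.* The interval $[k,k+H]$ involves only indices $N_k\le n\le N_{k+H}$. For these, $R_n\le R(k+H)$ and $\|X(n+1)-X(n)\|\le Cn^{-\delta}R_n$. Apply Lemma 2.2 to the complete steps in $[k,k+s]$, and separately to the incomplete steps at its ends. This gives

$$x(k+s)=x(k)+\int_k^{k+s}M(t)f(x(t))\,dt+O\big(N_k^{-\delta}R(k+H)\big).$$

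Up to this error, $x(k+s)-y(s)$ equals

$$\int_0^sM(k+u)[f(x(k+u))-f(y(u))]\,du+\int_0^s[M(k+u)-\Lambda]f(y(u))\,du.$$

On $[0,H]$, both the supremum norm and the Lipschitz constant of $f(y(\cdot))$ are at most $C\|x(k)\|$. Integrate the second term by parts and apply Gronwall's inequality. □

**LEMMA 3.2.** *Let $\{g_k\}$ be negligible and $\beta>0$. Suppose that for all large multiples $k$ of $H$, numbers $u_k$ satisfy $C^{-1}\|x(k)\|\le u_k\le C\|x(k)\|$ and*

$$u_{k+H}\le\exp\Big(-2\beta H+C\sum_{l=k}^{k+H-1}g_l\Big)u_k+CN_k^{-\delta}R(k+H). \tag{3.1}$$

*Then $x(t)\to0$.*

*Proof.* Fix $\delta'\in(0,\delta)$. Use (2.2) with $\eta$ so small that $C\eta\le\min(\beta,\delta-\delta')$, where $C$ is the constant in the exponent. The product of the exponential factors between times $j+H$ and $k$ is then at most a constant times $e^{-\beta(k-j)}N_j^{\delta-\delta'}$. Iterating (3.1),

$$u_k\le Ce^{-\beta k}+CR(k)\sum_{j<k}e^{-\beta(k-j)}N_j^{-\delta'}=o(R(k)). \tag{3.2}$$

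Lemma 3.1 with $\Lambda=0$ now gives

$$\max_{k\le t\le k+H}\|x(t)\|=o(R(k+H)).$$

For large $k$ it follows that $R(k+H)\le\max\{R(k),1+R(k+H)/2\}$, and so $R(k+H)\le\max\{R(k),2\}$. Thus $R(\cdot)$ is bounded, and the last display proves the claim. □

For necessity we use the *test recursion*

$$X(n+1)=X(n)+\Gamma(n)[AX(n)+W(n)]. \tag{3.3}$$

Here the $W_i(n)$ are independent of each other and of the schedule. They have a common atomless law with mean zero and finite variance, for example a Gaussian or uniform law. The matrix $A$ acts as a $2\times2$ *block* $B$ on an ordered pair of coordinates, labeled $1,2$ for convenience, and as $-\mathrm{Id}$ on the others.

For a finite interval $J$ of indices, let $\Phi_J(B)$ be the $(1,1)$ entry of

$$\prod_{n\in J}\big(\mathrm{Id}+\mathrm{diag}(\gamma_1(n),\gamma_2(n))B\big),$$

with later factors on the left.

**LEMMA 3.3.** *Condition on the schedule. Suppose that $\gamma_1(m)|\Phi_J(B)|$ is unbounded as $J=\{m+1,\dots,m'-1\}$ varies. Then (3.3) is a.s. unbounded.*

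*Proof.* The variable $X_1(m')$ is the sum of $\gamma_1(m)\Phi_J(B)W_1(m)$ and a term independent of $W_1(m)$. An atomless law gives uniformly small mass to short intervals. Hence $\inf_{m'}P(|X_1(m')|\le L)=0$ for every $L$. □

The next lemma shows that any imbalance between two components lowers the growth of $\Phi_J(B)$ as a function of the off-diagonal entries of $B$. Lemma 2.3 will turn this deficit into instability.

Let $r_n>0$ satisfy

$$|\log r_n|\le C,\qquad |\log(r_{n+1}/r_n)|\le C\gamma(n). \tag{3.4}$$

Put $r(t)=r_n$ on $[t_n,t_{n+1})$, and define

$$\tilde\mu_1=r\mu_1,\qquad\tilde\mu_2=\mu_2/r,\qquad g_l=\max_{0\le s\le1}\Big|\int_l^{l+s}(\tilde\mu_1-\tilde\mu_2)\,dt\Big|. \tag{3.5}$$

**LEMMA 3.4.** *Let $(j,k)$ run through a sequence of pairs of nonnegative integers with $\lambda=k-j\to\infty$ and $\sum_{l=j}^{k-1}g_l\ge\eta\lambda$, where $\eta>0$. Put $S=\frac12\int_j^k(\tilde\mu_1+\tilde\mu_2)\,dt$. There are $\eta'>0$ and $C$ such that, eventually along the sequence, $S\ge\eta'\lambda$ and*

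$$\log|\Phi_J(B)|\le\zeta(S-\eta'\lambda)+(\beta+C)\lambda. \tag{3.6}$$

*This holds simultaneously for all intervals $J\subset\{N_j+1,\dots,N_k-1\}$, all $\beta,\zeta\ge0$, and all complex $B$ with $|B_{11}|,|B_{22}|\le\beta$ and $|B_{12}B_{21}|\le\zeta^2$.*

*Proof.* Expanding the product shows that $\Phi_J(B)$ is a polynomial with nonnegative coefficients in $B_{11}$, $B_{22}$, and $B_{12}B_{21}$. We may therefore take $B_{11}=B_{22}=\beta$ and $B_{12}=B_{21}=\zeta$.

Let $q_n>0$ be arbitrary. At step $n$, use the coordinates $(q_n^{1/2}v_1,q_n^{-1/2}v_2)$ for $v\in R^2$. The $n$th factor becomes $\mathrm{Id}+G$, where

$$G=\begin{pmatrix}\beta\gamma_1(n)&\zeta q_n\gamma_1(n)\\ \zeta\gamma_2(n)/q_n&\beta\gamma_2(n)\end{pmatrix}.$$

Since $0\le\mathrm{Id}+G\le e^G$ entrywise, we have $\|\mathrm{Id}+G\|\le\|e^G\|\le\exp(\|G+G^T\|/2)$.

Let $V$ be the total variation of $\log q_n$ over $J$. The changes of coordinates between steps cost a factor of at most $e^{V/2}$. Reading off the $(1,1)$ entry in the original coordinates costs at most another $e^{V/2}$. Hence

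$$\log|\Phi_J(B)|\le\frac\zeta2\sum_{n\in J}\big(q_n\gamma_1(n)+\gamma_2(n)/q_n\big)+\beta\lambda+V. \tag{3.7}$$

It remains to choose $q_n$. Let $s_l$ attain the maximum in (3.5). On $[l,l+s_l)$, let $w(t)$ be the sign of the corresponding integral, and let $w=0$ on the rest of $[l,l+1)$. Then $w$ has at most two jumps in each $[l,l+1)$, and

$$\int_j^kw(\tilde\mu_1-\tilde\mu_2)\,dt\ge\eta\lambda.$$

In particular, $\eta\lambda/2\le S\le C\lambda$. Take $q_n=r_ne^{-hw(t_n)}$ with $0<h\le1$. By (3.4), $V\le C\lambda$.

Replacing $w(t_n)$ by $w(t)$ affects only the steps containing a jump of $w$. Their total length is $o(\lambda)$, because $\gamma(n)\to0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we bound the sum in (3.7) by

$$\int_j^k\big(e^{-hw}\tilde\mu_1+e^{hw}\tilde\mu_2\big)\,dt+o(\lambda)\le2S-h\eta\lambda+2h^2S+o(\lambda).$$

For a sufficiently small fixed $h$, this gives (3.6) with $\eta'=h\eta/4$. □

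**THEOREM 3.1.** (a) *In Case 1, $X(n)\to x^*$ a.s. on the event that $\{\Delta_k\}$ is negligible.*

(b) *Suppose that with positive probability $\{\Delta_k\}$ is not negligible. Then there is a deterministic real matrix $A$, all of whose eigenvalues have real part $-1$, for which (3.3) is unbounded with positive probability. For a deterministic schedule, this probability can be taken to be one.*

*Thus a given schedule yields a.s. convergence for all exponentially stable fields, and all noises and delays satisfying (A3), if and only if $\{\Delta_k\}$ is a.s. negligible.*

*Proof.* (a) Choose $H$ with $K'e^{-\alpha H/d}\le1/2$. Lemma 3.1 with $\Lambda=d^{-1}\mathrm{Id}$ gives

$$\|x(k+H)\|\le\Big(\frac12+C\sum_{l=k}^{k+H-1}\Delta_l\Big)\|x(k)\|+CN_k^{-\delta}R(k+H).$$

This implies (3.1) with $u_k=\|x(k)\|$ and $g_l=\Delta_l$, so Lemma 3.2 applies.

(b) Fix a path of the schedule on which $\{\Delta_k\}$ is not negligible. There are $\eta>0$ and a sequence of pairs $j<k$, with $k\to\infty$, such that

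$$\sum_{l=j}^{k-1}\Delta_l\ge\eta(\lambda+\log N_j),\qquad\lambda=k-j.$$

Since $\Delta_l\le1$, we have $\lambda\to\infty$ and $\log N_j\le\lambda/\eta$.

Now $\mu_i-1/d=d^{-1}\sum_{i'}(\mu_i-\mu_{i'})$, so some pair of components carries a fixed fraction of this imbalance. After passing to a subsequence, relabeling, and decreasing $\eta$, we may assume that Lemma 3.4 applies with $r\equiv1$. We may also order the pair so that $\int_j^k\mu_1\,dt\ge S$. Note that $S\le\lambda/2$.

Let $m$ be the first index $\ge N_j$ with $1\in Y_m$, and let $J=\{m+1,\dots,N_k-1\}$. Then $\sum_{n\in J}\gamma_1(n)\ge S-2$, so $J$ is eventually nonempty. Also $\nu(m,1)\le N_j$, and (A1) gives

$$\gamma_1(m)\ge C^{-1}N_j^{-p}\ge C^{-1}e^{-p\lambda/\eta}. \tag{3.8}$$

Choose a positive integer $c$ with $c\eta'-1>p/\eta$, and consider

$$B(z)=\begin{pmatrix}c-1&c\\-c(1+z^2)&-c-1\end{pmatrix},\qquad Q(z)=\Phi_J(B(z)). \tag{3.9}$$

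For real $z$, the eigenvalues of $B(z)$ are $-1\pm\iota cz$. Put $\sigma=c(S-\eta'\lambda)$. Lemma 3.4, with $\zeta=c(1+|z|)$ and $\beta=c+1$, gives

$$\log|Q(z)|\le\sigma|z|+C\lambda.$$

The matrix $B(\iota)$ is triangular. Therefore, by (2.1), for large $\lambda$,

$$\log Q(\iota)=\sum_{n\in J}\log\big(1+(c-1)\gamma_1(n)\big)\ge(c-1)S-C\ge\sigma+(c\eta'-1)\lambda.$$

By Lemma 2.3, $\limsup\lambda^{-1}\log|Q(z)|>p/\eta$ for a set of real $z$ of positive measure. For these $z$, (3.8) and Lemma 3.3 show that (3.3) is a.s. unbounded, given the schedule. This settles deterministic schedules.

For a random schedule, the integer $c$ and the ordered pair of components depend on the path, but they range over a countable set. For each choice, the set of $(\omega,z)$ on which (3.3) is unbounded is jointly measurable. We have shown that one of these sets has positive product measure. Fubini's theorem supplies a deterministic $z$. □

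In Case 2, constant unequal shares do no harm. The next result shows that persistently varying shares do.

**THEOREM 3.2.** (a) *In Case 2, $X(n)\to x^*$ a.s. on the event that the path is thick and $\{\Theta_k\}$ is negligible.*

(b) *Let $a(n,i)=O(1/n)$ for all $i$. Suppose that with positive probability the path is thick and $\{\Theta_k\}$ is not negligible. Then (3.3) is unbounded with positive probability for some deterministic pair of coordinates and block*

$$B(z)=\begin{pmatrix}-\epsilon&z\\-z&-\epsilon\end{pmatrix},\qquad\epsilon>0,\ z\in R. \tag{3.10}$$

*Proof.* (a) For large $k$, put $u_k=(x(k)^T\overline M_k^{-1}x(k))^{1/2}$. Along $\dot y=\overline M_kf(y)$,

$$\frac d{ds}\,y^T\overline M_k^{-1}y=2\langle y,f(y)\rangle\le-2\alpha\rho\,y^T\overline M_k^{-1}y.$$

Moreover, $\|\overline M_{k+1}-\overline M_k\|\le\Theta_k$. Lemma 3.1 with $H=1$ and $\Lambda=\overline M_k$ therefore gives

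$$u_{k+1}\le e^{-\alpha\rho+C\Theta_k}u_k+CN_k^{-\delta}R(k+1).$$

Apply Lemma 3.2.

(b) Fix a thick path, and suppose it has the following property:

(∗) For every pair of coordinates, every rational $\epsilon\in(0,1)$, and almost every real $z$, the hypothesis of Lemma 3.3 fails for the block (3.10).

We shall deduce that the Cesàro means of $\{\Theta_k\}$ tend to zero. By Lemmas 2.1(b) and 3.3 and the preceding Fubini argument, this suffices.

Consider the pair $1,2$. Fix $m$ with $1\in Y_m$. Put $v(n)=(1,1)^T$ for $n\le m+1$, and

$$v(n+1)=\begin{pmatrix}1&\gamma_1(n)\\\gamma_2(n)&1\end{pmatrix}v(n),\qquad n>m. \tag{3.11}$$

Let $r_n=v_2(n)/v_1(n)$. By thickness, the product of these matrices over any late stretch of rescaled length between 2 and 3 has all its entries in $[\rho,e^3]$. Hence $\log r_n$ is bounded. For $n>m$,

$$\log\frac{v_1(n+1)}{v_1(n)}=r_n\gamma_1(n)+O(\gamma(n)^2),\qquad\log\frac{v_2(n+1)}{v_2(n)}=\frac{\gamma_2(n)}{r_n}+O(\gamma(n)^2).$$

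Thus (3.4) holds. In the notation of Lemma 3.4 with $j=0$, summing these relations gives

$$\log v_1(N_k)=S+O(1),\qquad\max_{0\le s\le1}\Big|\log\frac{r(l+s)}{r(l)}\Big|=g_l+o(1). \tag{3.12}$$

We claim that the Cesàro means of $\{g_l\}$ tend to zero. If they do not, Lemma 3.4 applies along a sequence of pairs $(0,k)$. Take a rational $\epsilon\in(0,\min(1,\eta'/2))$, and let $Q_k(z)=\Phi_J(B(z))$ with $J=\{m+1,\dots,N_k-1\}$. Then

$$\log|Q_k(z)|\le(S-\eta'k)|z|+Ck.$$

At $z=\iota$ we have $B_{12}B_{21}=1$, so both off-diagonal entries of $B$ may be replaced by 1 without changing $Q_k(\iota)$. Each factor then dominates $1-\epsilon\max(\gamma_1(n),\gamma_2(n))$ times the matrix in (3.11). The orbit of $(1,0)^T$ under (3.11) becomes strictly positive once component 2 is updated, and from then on it dominates a fixed positive multiple of $v(n)$. By (3.12), for large $k$,

$$\log Q_k(\iota)\ge S-\epsilon k-C\ge(S-\eta'k)+\eta'k/2.$$

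Lemma 2.3 makes $\{Q_k(z)\}$ unbounded for a set of real $z$ of positive measure. Since $m$ is fixed, this contradicts (∗) and proves the claim.

By (3.5), (3.12), and the boundedness of $\log r$,

$$\max_{0\le s\le2}\Big|\int_l^{l+s}\big(\mu_2-r(l)^2\mu_1\big)\,dt\Big|\le C(g_l+g_{l+1})+o(1).$$

Repeat the argument for each pair $1,i$. We obtain bounded positive numbers $q_i(l)$, with $q_1(l)=1$, and a nonnegative sequence $\{g'_l\}$ whose Cesàro means tend to zero, such that

$$\int_l^{l+s}\mu_i\,dt=q_i(l)\int_l^{l+s}\mu_1\,dt+O(g'_l),\qquad0\le s\le2.$$

The left-hand sides add up to $s$. Hence the $i$th of them equals $s\,q_i(l)/\sum_{i'}q_{i'}(l)+O(g'_l)$. It follows that $\Theta_l=O(g'_l)$. □

*Remark.* Take $d=2$ and $a(n,i)=1/(n+1)$. Let the $Y_n$ be independent singletons with $P(Y_n=\{1\})=(q+q')(\log n)$, where $q(s)=\frac12+\frac14\sin s$. Each component is chosen with probability at least $1/8$ at every step, and $\nu(n,1)/n-q(\log n)\to0$ a.s. With $s=\log n$, the accumulated stepsizes of the two components are $s+\log q(s)$ and $s+\log(1-q(s))$, up to constants and $o(1)$.

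The path is therefore thick, and the two accumulated stepsizes differ by a bounded amount. As a function of rescaled time, however, their difference approaches a nonconstant analytic periodic function. Such a function is affine on no interval, so $\liminf_k\Theta_k>0$. By Theorem 3.2(b), even this schedule destabilizes a damped rotation.

We turn to stationary schedules. Call a schedule *ergodic* if it is stationary and ergodic with $\pi_i=P(i\in Y_1)>0$ for all $i$. Recall that $\{a(n)\}$ is regularly varying with index $\varrho$ if $a([xn])/a(n)\to x^\varrho$ for every $x>0$. The convergence is then locally uniform in $x$ [4, sections 1.5 and 1.9].

**THEOREM 3.3.** *Let $a(n,i)=a(n)$ for all $i$, with $\{a(n)\}$ regularly varying.*

(a) *The algorithm converges a.s. for all ergodic schedules, all exponentially stable fields, and all noises and delays satisfying (A3), if and only if $a(n)=O(\log n/n)$.*

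(b) *We have $\Delta_k\to0$ a.s. for all ergodic schedules if and only if $a(n)=O(1/n)$.*

*Proof.* Let $\psi(n)=\log n$ for (a) and $\psi(n)=1$ for (b).

*Sufficiency.* Assume $na(n)=O(\psi(n))$. We show that a.s., for each rational $\eta>0$,

$$\sum_{l=j}^{k-1}\Delta_l\le C\eta\big(k-j+\psi(N_j)\big)\qquad\text{for all large }j\text{ and all }k>j, \tag{3.13}$$

with $C$ independent of $\eta$. For (a), Lemma 2.1(a) and Theorem 3.1(a) then apply. For (b), take $k=j+1$.

Since $\sum a(n)=\infty$, the index of regular variation is $-1$. The ergodic theorem gives $\nu(n,i)/n\to\pi_i$, so

$$\gamma_i(n)=a(n)\big(\pi_i^{-1}1\{i\in Y_n\}+o(1)\big).$$

Consequently $\gamma(n)\ge a(n)/2$ for large $n$, and $\gamma_i(n)-\gamma(n)/d=a(n)(h_i(n)+o(1))$, where

$$h_i(n)=\pi_i^{-1}1\{i\in Y_n\}-d^{-1}\sum_{i'}\pi_{i'}^{-1}1\{i'\in Y_n\}.$$

These processes are bounded, stationary, and centered. By the mean ergodic theorem, there is an integer $L$ such that

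$$\phi(n)=\max_i\Big|L^{-1}\sum_{u=0}^{L-1}h_i(n+u)\Big|$$

has mean less than $\eta$.

The sums of $a(n)$ over $[N_l,N_{l+1})$ are bounded, while $a(n)\to0$ and $a(n+1)/a(n)\to1$. Hence, for fixed $u$, replacing $h_i(n)$ by $h_i(n+u)$ changes the partial sums of $a(n)h_i(n)$ over this range by $o(1)$, uniformly. Averaging over $u<L$, we obtain

$$\Delta_l\le\sum_{N_l\le n<N_{l+1}}a(n)\phi(n)+o(1). \tag{3.14}$$

Let $\bar a(m)=\sum_{m\le n<2m}a(n)$. Regular variation and the pointwise ergodic theorem give, for all large $m$,

$$\sum_{m\le n<2m}a(n)\phi(n)\le C\eta\,\bar a(m),\qquad\bar a(2m)\le C\bar a(m),\qquad\bar a(m)\le C\psi(m).$$

Cover $[N_j,N_k)$ by the fewest blocks $[2^uN_j,2^{u+1}N_j)$, $u\ge0$. The sum of $a(n)$ over the first block is at most $C\psi(N_j)$. The sum over each later block is at most $C$ times that over its predecessor, which lies inside $[N_j,N_k)$. The total is thus at most $C(\psi(N_j)+k-j)$. Summing (3.14) proves (3.13).

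*Necessity.* Assume that $\limsup_n na(n)/\psi(n)=\infty$. Choose integers $n_k\ge4^k$, $k\ge1$, with $n_{k+1}\ge2n_k$ and $n_ka(n_k)\ge4^k\psi(n_k)$. Let $l_k=\lceil2^{-k}n_k\rceil$ and $l_0=0$.

Build a schedule from independent cycles. A cycle has type $k\ge1$ with probability $1/n_k$, and type 0 otherwise. A cycle of type $k$ consists of one step with $Y_n=I$, followed by $l_k$ steps with $Y_n=\{1\}$. The mean cycle length is finite, so this renewal process has a stationary version, which is an ergodic schedule.

The probability that some cycle numbered from $n_k+1$ to $2n_k$ has type $k$ is at least $1-e^{-1}$. These events are independent, so infinitely many occur a.s. By the law of large numbers, such a cycle lies among the iterations $[n_k,Cn_k]$, where $\gamma_1(n)=a(n)\ge a(n_k)/C$. Let $m$ be its first index and $J$ the set of its remaining indices. Then

$$\sum_{n\in J}\gamma_1(n)\ge2^k\psi(n_k)/C.$$

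Thus $M(t)=\mathrm{diag}(1,0,\dots,0)$ on arbitrarily long intervals, which proves necessity in (b).

For (a), take the Hurwitz block

$$B=\begin{pmatrix}1&2\\-2&-3\end{pmatrix}.$$

Since $\gamma_2=0$ on $J$,

$$\gamma_1(m)\Phi_J(B)=a(m)\prod_{n\in J}(1+a(n))\ge C^{-1}n_k^{\,2^k/C-p}\to\infty.$$

By Lemma 3.3, the test recursion is a.s. unbounded. □

*Remark.* The extra logarithm in (a) matters for rates. Let $a(n)\sim\log n/n$, let the schedule be ergodic, and let (A3) hold with $b\ge1$. Then $\delta'$ in (3.2) may be any positive number below $1/2$. Also $N_{k+1}/N_k\to1$, because $n\gamma(n)\to\infty$. Hence (3.2) and Lemma 3.1 give

$$\|X(n)-x^*\|=O(n^{-1/2+\epsilon})\quad\text{a.s.}$$

for every $\epsilon>0$ and every exponentially stable field. With stepsizes of order $1/n$, the exponent deteriorates with the stability margin even in the synchronous case.

## 4. Conclusions.

We close with the limits of these results and some directions they suggest.

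1. The sufficiency statements are pathwise, so they allow the schedule to react to the iterates. The necessity statements concern a schedule specified independently of the problem and its noise. They do not classify feedback rules, which produce different schedules for different problems.

2. Exponential stability is what lets the iterates recover from rare departures from equipartition. The results of [15] cover more general fields, including those with continua of equilibria, under conditions that enforce equipartition. We have not determined the exact criterion for that larger class.

3. The bound $a(n,i)=O(1/n)$ enters Theorem 3.2(b) only through Lemma 2.1(b). For larger stepsizes and thick paths, the proof still shows that the Cesàro means of $\{\Theta_k\}$ must vanish, while negligibility remains sufficient. The exact condition there is open.

4. Lemma 2.3 produces a set of destabilizing frequencies $z$ without locating it. A quantitative version would tell how much imbalance can be tolerated by fields with a prescribed Lipschitz constant and stability margin.
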